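\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{times}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\sf E}}
\newcommand{\one}{\mathbf{1}}

\title{Epidemic Thresholds with Time-Varying Parameters:\\ Short Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Lu, Xu and Zhan found the epidemic threshold of a mean-field
Susceptible-Infectious-Susceptible (SIS) model on a finite directed network whose
parameters are measurable functions of time with values in $[0,1]$. In general the
threshold is given by the sign of the maximum Lyapunov exponent $\mu$ of the
linearized system. For a fixed network with a common cure rate, it compares the
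spectral radius of the network with the ratio of the time-averaged cure and infection
rates, when these averages exist. We prove each form in a few lines from one two-sided
bound on the infection term. The proofs use no Jordan form, Perron--Frobenius theorem,
ergodic theory or principle of linearized instability. The main new step multiplies a
solution by a small power of the product of its coordinates and by a small exponential
factor. While the infection is low, this turns it into a supersolution of the linearized
system. The original hypotheses of ergodicity and of uniform convergence of the averages
are not needed. Strictly above the threshold, we also obtain an explicit lower bound on
the limit superior of the total infection, for every initial configuration whose
coordinates are all positive.
\end{abstract}

\noindent{\bf Keywords}: epidemic threshold, SIS model, time-varying network,
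Lyapunov exponent, positive system

\section{Introduction}

An epidemic threshold separates the parameters for which a virus disappears from a network
from those for which it can survive. Since attackers and defenders both change their
behavior, one wants thresholds that allow the parameters to depend on time.
\citet{Xu13} gave such a threshold, in a general form (their Theorem~1) and in a succinct
form (their Theorem~2). The general form says that the virus dies out if the maximum
Lyapunov exponent $\mu$ of the linearized system is negative, and that it survives from
some initial configurations if $\mu>0$ and the system is ergodic. The succinct form
concerns a fixed network with spectral radius $\lambda_1$, a common cure rate, and
uniformly convergent time averages $\bar\beta$ and $\bar\gamma$ of the cure and infection
rates. The two cases are then $\lambda_1<\bar\beta/\bar\gamma$ and
$\lambda_1>\bar\beta/\bar\gamma$.

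The original argument has two demanding steps. Extinction in the succinct form is proved by
an induction along the Jordan blocks of the adjacency matrix, with an estimate of a
convolution integral at each stage. Survival in both forms is inferred from the instability
of the linearized system. For general time-varying equations that inference needs extra
hypotheses \citep{LK07}, and Xu et al.\ refer to the theories of \citet{Ose68} and
\citet{Pesin77} in this connection. We replace both steps by short computations.

\subsection{Our Contributions}

We prove both directions of both forms of the threshold theorem for the nonlinear model,
with measurable parameters in $[0,1]$ and no connectivity assumption. The starting point is
Lemma~\ref{lem:bound}: the infection term lies between its linearization and $1-\|i\|$
times its linearization, where $\|i\|$ is the sum of the infection probabilities
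$i_1,\dots,i_n$.

For the general form (Theorem~\ref{thm:general}), survival follows by differentiating the
vector $(e^{nt}i_1\cdots i_n)^{\varepsilon}\,i$ once. This takes the place of all ergodic
and invariant-manifold theory, and it removes the ergodicity hypothesis.

For the succinct form (Theorem~\ref{thm:succinct}), each direction is one scalar
differential inequality. The proof does not use Theorem~\ref{thm:general}, a solution
matrix, or a comparison theorem for systems. The time averages must exist, but they need
not converge uniformly.

We add a short proof of the theorem of Xu et al.\ on extinction under adaptive control
(Theorem~\ref{thm:control}). Our three theorems carry the same numbers as their
counterparts. Their Theorem~4, on containment at a prescribed level, is a separate result
that we do not treat.

\subsection{Related Work}

Tracking a weighted sum of the infection probabilities is a classical method. For the
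additive SIS model with constant rates on a strongly connected graph,
\citet[Theorem~4]{Mei17} prove extinction by taking the left Perron vector as the weights,
and they attribute the result to \citet{LY76}. This is the closest precedent for our proof
of Theorem~\ref{thm:succinct}. On an arbitrary graph the Perron vector can have zero
entries, and then it does not control every node. We use a Neumann series in one direction
and the entrywise modulus of an eigenvector in the other. Both are standard devices for
nonnegative matrices; for the second see \citet{Wie50}.

The Jordan form can also be avoided by solving the linearized system with a matrix
exponential, as \citet{Val18} do under a commutation condition. To reach the nonlinear
theorem in that way one still needs a growth estimate for the exponential, a comparison
theorem, and an argument for nonlinear survival. The threshold for constant rates, in the
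discrete-time product model, is due to \citet{Wang03} and \citet{Cha08}.

The extinction half of Theorem~\ref{thm:general} is the usual comparison argument, which
appears in \citet{Xu13} and, in the form used here, in \citet[Lemma~5.2]{Rami13}. We claim
nothing new for it. Later work above the threshold assumes some structure in the time
dependence. \citet{BS19} treat Markovian switching by the theory of stochastic persistence.
\citet{HLX20} treat ergodic parameters by skew-product semiflows and the multiplicative
ergodic theorem. Under their hypotheses, both obtain finer descriptions of the long-run
behavior than we do. Products of powers of the coordinates are familiar as average Lyapunov
functions in population dynamics \citep{HS98}. We have not seen such a product used as a
multiplier to obtain a supersolution of the linearized system.

\smallskip
\noindent{\bf Outline}: Section~\ref{sec:analysis} recalls the model and contains all the
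proofs. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Time-Varying Epidemic Dynamics: Model and Analysis}
\label{sec:analysis}

\subsection{The model}

\noindent{\bf Primary parameters}.
The nodes are $1,\dots,n$. The adjacency matrix $A(t)=[a_{vu}(t)]$ has entries in $\{0,1\}$
and zero diagonal, and $a_{vu}(t)=1$ means that $u$ can infect $v$ at time $t\ge0$. The
infection rate is $\gamma(t)\in[0,1]$, and the cure rate of node $v$ is
$\beta_v(t)\in[0,1]$. All these functions are measurable. These are the standing assumptions
of \citet{Xu13}, who interpret the rates as probabilities.

\smallskip
\noindent{\bf Other notations}.
Inequalities between vectors or matrices are entrywise. We often omit the argument $t$.

\begin{center}
\begin{tabular}{|r|p{.66\textwidth}|}
\hline
$i=[i_1,\dots,i_n]^\top$ & the infection probabilities of the nodes\\
$B$ & the diagonal matrix with entries $\beta_1,\dots,\beta_n$\\
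$\lambda_1$ & the spectral radius of $A$, when $A$ is constant\\
$\|\cdot\|$ & the $1$-norm, so that $\|i\|=i_1+\dots+i_n$\\
$\one$, $I$ & the all-ones vector and the identity matrix\\
$x\gg0$ & every coordinate of $x$ is positive\\
\hline
\end{tabular}
\end{center}

\noindent{\bf The master equation}.
Starting from $i(0)\in[0,1]^n$, the infection probabilities obey
\begin{equation}\label{eq:master}
i'=f-Bi,\qquad\text{where}\quad
f_v=(1-i_v)\Big[1-\prod_{u\ne v}(1-\gamma a_{vu}i_u)\Big].
\end{equation}
Solutions are locally absolutely continuous, and relations involving derivatives hold for
almost every $t$. The cube $[0,1]^n$ is invariant, because the right-hand side is Lipschitz
in $i$ and its $v$-th coordinate is nonnegative on the face $i_v=0$ and nonpositive on the
face $i_v=1$. Since $i_v'\ge-i_v$, a solution with $i(0)\gg0$ has $i(t)\gg0$ for all $t$.

We say that the virus \emph{dies out exponentially} if there are $C,c>0$ such that every
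solution satisfies $\|i(t)\|\le Ce^{-ct}\|i(0)\|$ for all $t\ge0$.

\begin{lemma}\label{lem:bound}
\emph{(two-sided bound on the infection term)}
For every $i\in[0,1]^n$,
\[
(1-\|i\|)\,\gamma Ai\;\le\;f\;\le\;\gamma Ai .
\]
\end{lemma}

\begin{proof}
Fix $v$. Take independent events $X_1,\dots,X_n$ with probabilities $p_v=i_v$ and
$p_u=\gamma a_{vu}i_u\le i_u$ for $u\ne v$. Then $f_v$ is the probability that $X_v$ fails
and some other event occurs. This is at most $\sum_{u\ne v}p_u=\gamma(Ai)_v$. It is at least
the sum over $u\ne v$ of the probability that $X_u$ alone occurs, and that probability is
$p_u\prod_{k\ne u}(1-p_k)\ge p_u(1-\|i\|)$.
\end{proof}

\subsection{Thresholds in the scenario of semi-adaptive defense}

In this scenario the parameters are given functions of time. Put $M=\gamma A-B$, let
$U(t,s)$ be the solution matrix of $x'=Mx$ with $U(s,s)=I$, and define
\[
\mu=\limsup_{t\to\infty}\frac1t\ln\|U(t,0)\|.
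\]
This number is finite because $M$ is bounded.

\begin{theorem}\label{thm:general}
\emph{(the general threshold)}
If $\mu<0$, the virus dies out exponentially. If $\mu>0$, every solution of
\eqref{eq:master} with $i(0)\gg0$ satisfies
\begin{equation}\label{eq:survive1}
\limsup_{t\to\infty}\|i(t)\|\ge\frac{\mu}{n+\mu}.
\end{equation}
\end{theorem}

\begin{proof}
For $t\ge s$ we have $U(t,s)\ge0$, because $M+I\ge0$ makes every term in the Picard series
of $e^{t-s}U(t,s)$ nonnegative. By the variation of constants formula
\[
y(t)=U(t,T)y(T)+\int_T^tU(t,s)\,[y'-My](s)\,ds,
\]
the inequality $y'\ge My$ on $[T,\infty)$ implies $y(t)\ge U(t,T)y(T)$ there, and likewise
with both inequalities reversed. Lemma~\ref{lem:bound} gives $i'\le Mi$, so
$0\le i(t)\le U(t,0)i(0)$. This settles the case $\mu<0$.

Now let $\mu>0$ and $i(0)\gg0$, and suppose that \eqref{eq:survive1} fails. Then there are
$\varepsilon\in(0,\mu/n)$ and $T$ such that $\|i(t)\|\le\varepsilon/(1+\varepsilon)$ for
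$t\ge T$. For these $t$, Lemma~\ref{lem:bound} gives $(1+\varepsilon)f\ge\gamma Ai$. Put
\[
P=e^{nt}\,i_1i_2\cdots i_n,\qquad y=P^{\varepsilon}\,i .
\]
For every node $v$,
\[
\frac{P'}{P}=\sum_{u=1}^n\Big(\frac{f_u}{i_u}+1-\beta_u\Big)\ge\frac{f_v}{i_v},
\]
that is, $(P'/P)\,i\ge f$. Hence, for $t\ge T$,
\[
y'=P^\varepsilon\Big(f-Bi+\varepsilon\frac{P'}{P}\,i\Big)
\ge P^\varepsilon\big((1+\varepsilon)f-Bi\big)\ge My ,
\]
and therefore $U(t,T)y(T)\le y(t)\le e^{\varepsilon nt}\one$. Since $y(T)\gg0$ and
$U(t,T)\ge0$, every entry of $U(t,T)$ is $O(e^{\varepsilon nt})$. The same is then true of
$U(t,0)=U(t,T)U(T,0)$. Thus $\mu\le\varepsilon n$, contrary to the choice of $\varepsilon$.
\end{proof}

\noindent{\bf Discussion}.
The bound \eqref{eq:survive1} does not depend on how small $i(0)$ is. It therefore gives
both readings of the original conclusion: some solutions do not tend to zero, and the zero
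equilibrium is unstable. The excluded initial configurations lie in faces of the cube, so
the virus survives from Lebesgue-almost every initial configuration. This is the assertion
for which \citet{Xu13} invoke Pesin theory.

The proof needs no recurrence or connectivity because it never compares two coordinates of
$i$. At node $v$ the linearization error is at most $\varepsilon f_v$, which acts as an
extra cure rate of at most $\varepsilon f_v/i_v$. This rate can be large at a given moment.
But $f_v/i_v=(\ln i_v)'+\beta_v$ and $i_v\le1$, so its long-run average is at most
$\varepsilon$. The factor $P^\varepsilon$ compensates for these losses at all $n$ nodes
together.

\smallskip
We state the succinct form without division, so that it also covers $\bar\gamma=0$.

\begin{theorem}\label{thm:succinct}
\emph{(the succinct threshold)}
Let $A$ be constant, let $\beta_v=\beta$ for all $v$, and assume that the limits
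\[
\bar\beta=\lim_{t\to\infty}\frac1t\int_0^t\beta(\tau)\,d\tau,\qquad
\bar\gamma=\lim_{t\to\infty}\frac1t\int_0^t\gamma(\tau)\,d\tau
\]
exist. If $\lambda_1\bar\gamma<\bar\beta$, the virus dies out exponentially. If
$\lambda_1\bar\gamma>\bar\beta$, every solution of \eqref{eq:master} with $i(0)\gg0$
satisfies
\begin{equation}\label{eq:survive2}
\limsup_{t\to\infty}\|i(t)\|\ge1-\frac{\bar\beta}{\lambda_1\bar\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda_1\bar\gamma<\bar\beta$. Choose $r>\lambda_1$ with $r\bar\gamma<\bar\beta$, and
put $w^\top=\one^\top\sum_{k\ge0}(A/r)^k$. The series converges because the rational function
$s\mapsto(I-sA)^{-1}$ has no pole in $|s|\le1/r$. We have $w\ge\one$ and
$w^\top A=r(w-\one)^\top\le rw^\top$. By Lemma~\ref{lem:bound}, the scalar $W=w^\top i$
satisfies $W'\le(r\gamma-\beta)W$. Hence
\[
\|i(t)\|\le W(t)\le W(0)\exp\int_0^t(r\gamma-\beta)\,d\tau
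=W(0)\,e^{(r\bar\gamma-\bar\beta)t+o(t)},
\]
which proves the first claim.

Let $\lambda_1\bar\gamma>\bar\beta$ and $i(0)\gg0$. Take a complex left eigenvector $z$ of
$A$ whose eigenvalue has modulus $\lambda_1$, and now put $w_v=|z_v|$ and $W=w^\top i>0$. The
triangle inequality gives $w^\top A\ge\lambda_1w^\top$. If \eqref{eq:survive2} fails, there
are $\theta>\bar\beta/(\lambda_1\bar\gamma)$ and $T$ such that $1-\|i(t)\|\ge\theta$ for
$t\ge T$. For these $t$, Lemma~\ref{lem:bound} gives $W'\ge(\theta\lambda_1\gamma-\beta)W$.
Hence
\[
W(t)\ge W(T)\,e^{(\theta\lambda_1\bar\gamma-\bar\beta)t+o(t)}\longrightarrow\infty,
\]
which is impossible because $W\le\|w\|$.
\end{proof}

Applying Theorem~\ref{thm:succinct} to each sample path gives Corollary~1 of \citet{Xu13},
without its uniformity assumption.

\begin{corollary}
\emph{(random rates)}
Let $A$ be constant and $\beta_v=\beta$ for all $v$. Let $\beta$ and $\gamma$ be random
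processes with measurable paths in $[0,1]$, whose time averages converge almost surely to
$\E(\beta(0))$ and $\E(\gamma(0))$. Then the conclusions of Theorem~\ref{thm:succinct} hold
almost surely, with $\bar\beta=\E(\beta(0))$ and $\bar\gamma=\E(\gamma(0))$. The constants in
the exponential bound may depend on the path.
\end{corollary}

\noindent{\bf Discussion}.
As before, \eqref{eq:survive2} yields both instability and survival from almost every initial
configuration. The original proof uses uniform convergence of the averages because each Jordan
coordinate forces the next, so that integrals over all long windows $[s,t]$ must be controlled.
The inequalities for $W$ have no forcing term, and they are integrated from one starting time.

In neither theorem can $i(0)\gg0$ be weakened to $i(0)\ne0$. If $\bar\beta>0$, an infection
confined to an isolated node tends to zero whatever the rest of the graph is.

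\subsection{Control in the scenario of fully-adaptive defense}

In this scenario each cure rate responds to the infection observed at its node. The control law
of \citet{Xu13} does not cap $\beta_v$ at $1$, so we drop that restriction here. The cube is
still invariant because $\beta_v\ge0$, and solutions exist for all time because $\beta_v$ grows
at most linearly.

\begin{theorem}\label{thm:control}
\emph{(extinction under adaptive control)}
Let $\rho>0$, and let $\beta_v(0)\ge0$ and $\beta_v'=\rho\,i_v$ for every $v$. Then $i(t)\to0$
for every $i(0)\in[0,1]^n$.
\end{theorem}

\begin{proof}
Fix $v$, and note that $0\le f_v\le1$ and that $\beta_v$ is nondecreasing. If $\beta_v$ is
unbounded, then for each $K>0$ we eventually have $i_v'\le1-Ki_v$, so that
$\limsup_{t\to\infty}i_v(t)\le1/K$. Hence $i_v\to0$. If $\beta_v$ is bounded, then
$i_v=\beta_v'/\rho$ is integrable on $[0,\infty)$, and it is Lipschitz by \eqref{eq:master}. An
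integrable Lipschitz function on $[0,\infty)$ tends to zero (Barb\u{a}lat's lemma).
\end{proof}

\noindent{\bf Discussion}.
The original proof applies the LaSalle principle to a Lyapunov function for the whole network.
The argument above looks at one node only. It shows that a node which follows the control law is
cured in the limit, whether or not the other nodes follow it.

\section{Conclusion}
\label{sec:conclusion}

Both forms of the threshold theorem of Xu, Lu, Xu and Zhan follow from a two-sided bound on the
infection term. The succinct form needs one weighted sum in each direction, and the general form
needs linear comparison and one rescaling. Neither requires ergodicity or uniform averaging.

These proofs leave some questions unanswered. Can the dependence on $n$ be removed from
\eqref{eq:survive1}, as it is in \eqref{eq:survive2}? For arbitrary measurable parameters, what
decides between extinction and survival when $\mu=0$?

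\end{document}
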